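# Univariate Two-Layer ReLU Classification at a Prescribed Width: An Exact Polynomial-Time Algorithm and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of training a univariate two-layer ReLU classifier to global optimality when its width is part of the input. The known exact algorithm takes time exponential in the width, while the known hardness results begin at input dimension two. For the hinge loss and networks with an affine skip connection, we give an algorithm that uses $O(n^4)$ arithmetic operations on $n$ examples, for every width and every strength of weight decay. We then show that this is essentially the only tractable case. Our dichotomy covers the logistic and exponential losses and all calibrated convex piecewise linear-quadratic losses with rational coefficients. Unless $\mathrm P=\mathrm{NP}$, training takes polynomial time if and only if the skip connection is present and the loss is affine on $[-M,M]$, where $M$ is its least minimizer. These are exactly the losses whose optimal score reveals only which class is more likely. For all the others, training with a skip connection is also W[1]-hard in the width.

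## 1 Introduction

Can a neural network of a given size be trained exactly and efficiently? For two-layer ReLU networks with $k$ neurons, $n$ examples in dimension $d$, and a convex loss, Arora et al. (2018) gave an algorithm with running time $2^kn^{dk}$ up to polynomial factors. They asked whether, in fixed dimension, the time can be made polynomial in both $n$ and $k$. Froese and Hertrich (2023) proved NP-hardness of regression for every $d\ge2$. Their reduction encodes choices by rotating lines in the plane, so it leaves $d=1$ open.

Univariate networks are well understood when the width is not a binding constraint. Weight decay penalizes the total variation of the derivative (Savarese et al., 2019), hinge-loss training is a finite convex program (Ergen and Pilanci, 2021), and the minimal-norm interpolating classifiers are known explicitly (Drabik et al., 2026). These results do not say how to choose the best $k$ kinks when the data call for more. Two questions remain:

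1. Is there a standard convex loss for which univariate networks can be trained exactly in time polynomial in both $n$ and $k$?
2. If so, which losses have this property, and does it depend on the presence of a skip connection?

The difficulty is continuity. Adjacent affine pieces must meet, so a dynamic program that scans the data has to carry a real-valued state. We answer both questions for binary classification, with the following contributions.

- **An exact algorithm.** With a skip connection and the hinge loss, some optimal classifier splits into parts that can be optimized independently, and continuity can be restored afterwards at no cost. This gives a polynomial-time algorithm for every width.
- **A dichotomy for losses.** The algorithm extends to every loss in our class that is affine between its least minimizer and the negative of that minimizer. For all the others, including the logistic, exponential, squared and squared hinge losses, training is NP-hard and W[1]-hard in the width.
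- **The skip connection is necessary.** Without it, training is NP-hard for every loss in the class, including the hinge loss.

All proofs are in the appendix.

## 2 Setting

**Networks.** With $\sigma(z)=\max\{0,z\}$, a network of width $k$ computes
$$f(x)=a_0x+b_0+\sum_{j=1}^k a_j\,\sigma(w_jx+b_j).$$
The term $a_0x+b_0$ is the skip connection. When it is absent, $a_0=b_0=0$.

**Functions.** We write $\mathcal F_k$ for the continuous piecewise affine functions $\mathbb R\to\mathbb R$ with at most $k$ kinks. We write $V(g)$ for the sum of the absolute slope changes of $g$.

**Datasets and training.** A dataset is a list of pairs $(x_i,y_i)\in\mathbb Q\times\{\pm1\}$. An input may occur repeatedly and with either label, and every occurrence counts towards the size of the instance. Given a dataset, a width $k$, and a rational $\lambda\ge0$, the task is to minimize
$$\sum_{i=1}^n\ell\bigl(y_if(x_i)\bigr)+\frac\lambda2\sum_{j=1}^k(a_j^2+w_j^2).\tag{1}$$
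Hardness refers to deciding whether some network attains a value at most a given rational $\gamma$.

**Losses.** The loss is fixed, and satisfies the following assumption.

**Assumption 1.** The function $\ell:\mathbb R\to[0,\infty)$ is convex, and differentiable at $0$ with $\ell'(0)<0$. It is the logistic loss, the exponential loss, or a piecewise polynomial of degree at most two with finitely many pieces and rational coefficients and breakpoints.

For convex losses, the condition at $0$ is equivalent to classification calibration (Bartlett et al., 2006). A piecewise polynomial loss as above has a least minimizer $M>0$. We call it **hinge-like** if it is affine on $[-M,M]$. Examples are the hinge loss $\sigma(1-z)$ and the absolute loss $|1-z|$. The logistic and exponential losses are not hinge-like.

## 3 Main results

| | hinge-like loss | any other loss |
|---|---|---|
| **skip connection present** | polynomial time | NP-hard, W[1]-hard in $k$ |
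| **skip connection absent** | NP-hard | NP-hard |

*Table 1: The complexity of minimizing (1) under Assumption 1.*

Our first theorem answers question 1 affirmatively.

**Theorem 1.** *Suppose Assumption 1 holds and the skip connection is present.*

1. *If $\ell$ is hinge-like, then (1) has a minimizer, and its affine pieces can be computed exactly in polynomial time, with $k$ and $\lambda$ part of the input.*
2. *For the hinge loss, $O(n^4)$ arithmetic operations suffice. If there are at least two distinct inputs, then some minimizer has every piece on a line through two points of $\{x_1,\dots,x_n\}\times\{\pm1\}$.*

*Proof sketch.* The loss is affine inside the strip $|f|\le M$. A kink inside the strip whose neighbors are also there can therefore be moved vertically, without increasing the objective, until it reaches the boundary or some kink disappears. Outside the strip, moving $f$ towards the strip never increases the loss of any example. These two facts yield a normal form in which, among any three consecutive kinks, one is a peak at height at least $M$ or a valley at height at most $-M$.

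We cut the function at those kinks. Two parts that were optimized separately may disagree at a cut. We then follow the one nearer to the strip until it meets the other. This uses one kink and increases neither the loss nor the regularizer, so training becomes a shortest path problem. ∎

The second theorem shows that both hypotheses are needed.

**Theorem 2.** *Under Assumption 1, and for every fixed rational $\lambda\ge0$, the following hold.*

1. *If $\ell$ is not hinge-like, then training with a skip connection is NP-hard and W[1]-hard in $k$. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $h(k)\,|I|^{o(k)}$ for any computable $h$, where $|I|$ is the size of the instance.*
2. *For every $\ell$, training without a skip connection is NP-hard.*

*Proof sketch.* For part 1, the data force a zigzag whose corners lie at heights where the two labels pull in opposite directions. Small groups of examples then reward each kink for lying at one of a list of positions. The chosen displacements propagate along the zigzag and add up. If the loss has a corner in $(-M,M)$, they can be transmitted rigidly. If it is curved, they are damped and interact with one another, and we cancel the interactions by coupling the kinks in pairs.

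For part 2, the data essentially determine one function with $k$ kinks. Representing it by $k$ neurons requires orienting them so that no affine term is left over, which encodes Subset Sum. ∎

**Corollary 3.** *Under Assumption 1 and $\mathrm P\ne\mathrm{NP}$, training takes polynomial time if and only if the skip connection is present and the loss is hinge-like.*

*Remark 4.* A loss is hinge-like exactly when a single score $M$ minimizes $p\,\ell(z)+(1-p)\,\ell(-z)$ for all $p\in(1/2,1)$. The forward direction is immediate. For the converse, letting $p\to1$ shows that $M$ minimizes $\ell$. Letting $p\to1/2$ shows that $\ell(z)+\ell(-z)$ is constant on $[-M,M]$, so both convex summands are affine there. Thus training is tractable exactly when the optimal score identifies the likelier class and says nothing more about its probability.

*Remark 5.* Two neurons can simulate the skip connection. For the hinge loss with $\lambda=0$ and no skip connection, one can therefore find in polynomial time a network of width $k+2$ that is at least as good as every network of width $k$. Doing so at width $k$ is NP-hard.

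## 4 Discussion

Most hardness results for shallow ReLU networks let the dimension grow (Goel et al., 2021; Froese et al., 2022). In fixed dimension, Bertschinger et al. (2023) proved $\exists\mathbb R$-completeness with two inputs and two outputs, and Froese and Hertrich (2023) proved NP-hardness with two inputs and one output. Lee (2026) includes one-dimensional inputs, but studies neuron minimization with two hidden layers. On the algorithmic side, the convex programs of Pilanci and Ergen (2020) require the width to be large enough that it does not bind. Our algorithm uses the enumeration of Arora et al. (2018) only on subproblems with at most two neurons. Theorem 2 shows that, for the logistic loss, the exponent $O(k)$ of the full enumeration is optimal under ETH.

The closest structural results concern unrestricted width. Ergen and Pilanci (2021) showed that the kinks of an optimal hinge-loss classifier can be placed at training inputs. Drabik et al. (2026) showed that minimal-norm interpolating classifiers pass through the two examples at each label switch. Theorem 1 gives an analogous property when the width is too small for interpolation. Our reduction without a skip connection uses their interpolant with one kink per same-label segment, and their device of reversing neurons at the price of an affine term. Dereich and Kassing (2022) studied how such leftover affine terms affect the minimal width of a representation.

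Dynamic programming for piecewise fitting goes back to Bellman (1961), and it handles the zero-one loss on the line (Kearns et al., 1994). In those problems the pieces need not meet. For continuous fitting, Aronov et al. (2006) gave fully polynomial approximation schemes for the absolute and squared losses. Troeng and Fält (2018) gave an exact least-squares algorithm whose worst-case complexity they left open. For points on two horizontal lines, our results separate the two problems of Aronov et al.: the first is solvable exactly in polynomial time, and the second is NP-hard. Our reductions have exponentially small gaps, so they do not exclude approximation schemes.

Finally, Bartlett and Tewari (2007) found a trade-off between estimating class probabilities and obtaining sparse kernel classifiers. Remark 4 is a computational counterpart for networks.

## 5 Conclusion

For the losses considered here, exact training of univariate two-layer ReLU classifiers is tractable precisely with a hinge-like loss and a skip connection, unless $\mathrm P=\mathrm{NP}$. Three cases lie outside our results: equally spaced inputs, weight decay that includes the biases, and losses with a corner at $0$, such as the reject-option hinge loss of Bartlett and Wegkamp (2008).

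## References

- A. Abboud, K. Lewi, R. Williams. Losing weight by gaining edges. *ESA*, 2014.
- B. Aronov, T. Asano, N. Katoh, K. Mehlhorn, T. Tokuyama. Polyline fitting of planar points under min-sum criteria. *Int. J. Comput. Geom. Appl.*, 2006.
- R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- P. Bartlett, M. Jordan, J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
- P. Bartlett, A. Tewari. Sparseness vs estimating conditional probabilities: Some asymptotic results. *JMLR*, 2007.
- P. Bartlett, M. Wegkamp. Classification with a reject option using a hinge loss. *JMLR*, 2008.
- R. Bellman. On the approximation of curves by line segments using dynamic programming. *Commun. ACM*, 1961.
- D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, S. Weber. Training fully connected neural networks is $\exists\mathbb R$-complete. *NeurIPS*, 2023.
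- S. Dereich, S. Kassing. On minimal representations of shallow ReLU networks. *Neural Networks*, 2022.
- R. Downey, M. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theor. Comput. Sci.*, 1995.
- K. Drabik, B. Lewis, A. Puch, E. Boursier, P. Hofman, M. Englert, R. Lazić. Minimal-norm univariate two-layer ReLU classification: Exact solutions and global optimality with skip connections. arXiv:2609.28438, 2026.
- T. Ergen, M. Pilanci. Convex geometry and duality of over-parameterized neural networks. *JMLR*, 2021.
- V. Froese, C. Hertrich. Training neural networks is NP-hard in fixed dimension. *NeurIPS*, 2023.
- V. Froese, C. Hertrich, R. Niedermeier. The computational complexity of ReLU network training parameterized by data dimensionality. *JAIR*, 2022.
- S. Goel, A. Klivans, P. Manurangsi, D. Reichman. Tight hardness results for training depth-2 ReLU networks. *ITCS*, 2021.
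- M. Kearns, R. Schapire, L. Sellie. Toward efficient agnostic learning. *Machine Learning*, 1994.
- M. Kozlov, S. Tarasov, L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.
- S. Lee. NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks. arXiv:2610.11313, 2026.
- M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.
- M. Pilanci, T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.
- P. Savarese, I. Evron, D. Soudry, N. Srebro. How do infinite width bounded norm networks look in function space? *COLT*, 2019.
- O. Troeng, M. Fält. A refined algorithm for curve fitting by segmented straight lines. arXiv:1806.11041, 2018.

# Appendix

## A Proofs for hinge-like losses

A network of width $k$ represents some $g\in\mathcal F_k$, and $V(g)\le\sum_j|a_jw_j|\le\frac12\sum_j(a_j^2+w_j^2)$. With a skip connection, every $g\in\mathcal F_k$ has a representation that gives equality, using one neuron with $|a_j|=|w_j|$ per kink (cf. Savarese et al., 2019).

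Rescale the outputs and $\lambda$ so that $M=1$. Merge equal inputs, so that $x_1<\dots<x_n$, and let $\varphi_i(z)$ be the total loss at $x_i$ when the output is $z$. The case $n=1$ is trivial, so assume $n\ge2$. We must minimize
$$J(g)=\sum_{i=1}^n\varphi_i(g(x_i))+\lambda V(g)\qquad\text{over }g\in\mathcal F_k.$$
We may assume $k\le n$, because linearly interpolating the values $g(x_i)$ does not increase $V$.

Each $\varphi_i$ is affine on $[-1,1]$, nondecreasing on $[1,\infty)$, and nonincreasing on $(-\infty,-1]$. For the hinge loss it is affine on all three intervals.

A kink $p$ is *inner* if $|g(p)|<1$. It is a *turn* of sign $\tau\in\{\pm1\}$ if $\tau g(p)\ge1$ and $\tau g'(p-)\ge0\ge\tau g'(p+)$.

**Lemma 6 (normal form).** *Every $g\in\mathcal F_k$ can be replaced, without increasing $J$, by a function in $\mathcal F_k$ whose kinks lie in $(x_1,x_n)$ and which has a turn among any three consecutive kinks. For the hinge loss, all kinks can be made turns.*

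*Proof.* We alternate two operations, neither of which increases $J$, the number of kinks, or the number of inner kinks.

*Trimming.* An *excursion* is a connected component of $\{g\ge1\}$ or of $\{g\le-1\}$. We process each excursion once, and by symmetry describe only the case $g\ge1$.

- Suppose it is bounded. The slope is some $s>0$ just before it and some $-s'<0$ just after it, so its kinks contribute at least $s+s'$ to $V$. If it has exactly one kink, that kink is a turn and we do nothing. Otherwise we set $g=1$ on it. This leaves two turns, which contribute exactly $s+s'$.
- Suppose it is a half-line, say $[a,\infty)$, and contains a kink. Let $s=g'(a-)>0$, and let $s_{\min}$ be the least of $s$ and the slopes on the half-line. Replace $g$ there by the ray from $(a,1)$ with slope $s_*=\max\{0,s_{\min}\}$. The ray lies between $1$ and $g$, and $s-s_*$ is at most the previous contribution to $V$. For the hinge loss, $J$ is affine in $s_*\in[0,s]$, and we move $s_*$ to the better endpoint.
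- If it is all of $\mathbb R$, replace $g$ by $1$.

After trimming, a kink that is neither inner nor a turn is the first or last kink and has $|g|=1$. For the hinge loss there is no such kink.

*Pushing.* Suppose $g$ is trimmed and $p$ is an inner kink. Suppose also that either $p$ has two neighboring kinks, both with $|g|\le1$, or the loss is the hinge loss.

Going left from $p$, let $a$ be the first point that is a kink or has $|g|=1$. If there is none, set $a=-\infty$; then $g$ is constant on $(-\infty,p]$. Define $b>p$ symmetrically. Obtain $g_t$ by changing the value at $p$ to $g(p)+t$ and rotating the two incident pieces about $(a,g(a))$ and $(b,g(b))$. If $a$ or $b$ is infinite, translate the corresponding piece instead. Restrict $t$ to the compact interval on which $|g(p)+t|\le1$ and no slope change reverses its sign.

In the hinge case, $a$ may be finite without being a kink. It is then the right end of an excursion, say one with $g\ge1$, which is either a half-line without kinks or a bounded interval with one kink. On that excursion, $g_t$ is respectively the rotated line, or the minimum of the rotated line and the preceding line. Thus $g_t\ge1$ there, no kink is added, and the loss at each input there is concave in $t$. The same applies to $b$.

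All other losses are affine in $t$, and so is $V(g_t)$. Hence $J(g_t)$ is concave, and one endpoint of the interval is no worse than $t=0$. At that endpoint, a kink disappears or $p$ is no longer inner.

Each push decreases the number of kinks plus the number of inner kinks. We therefore reach a trimmed function to which no push applies. If three consecutive kinks were not turns, the middle one would be inner and could be pushed. For the hinge loss no inner kink remains. Finally, remove the kinks outside $(x_1,x_n)$ by extending the adjacent pieces. ∎

We now define the subproblems. A *cut* is a pair $(i,\tau)$ with $1\le i<n$ and $\tau=\pm1$. We add two dummy cuts $(0,0)$ and $(n,0)$, and put $x_0=x_1$ and $x_{n+1}=x_n$.

For $i\le j$ and $c\in\{0,1,2\}$, a *block of order $c$* from $(i,\tau)$ to $(j,\tau')$ is a function $F\in\mathcal F_c$ with its kinks in $[x_i,x_{j+1}]$ such that
$$\tau F\ge1\text{ on }(-\infty,x_i]\ \text{ if }\tau\ne0,\qquad \tau'F\ge1\text{ on }[x_{j+1},\infty)\ \text{ if }\tau'\ne0.$$
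Its *cost* is
$$\sum_{i<s\le j}\varphi_s(F(x_s))+\lambda\bigl(|\tau F'(-\infty)|+V(F)+|\tau'F'(\infty)|\bigr).$$
A *chain* is a sequence of blocks leading from $(0,0)$ to $(n,0)$ through non-dummy cuts. Its cost is the sum of the costs of its blocks. Its *size* is the sum of their orders plus the number of intermediate cuts. Consecutive blocks share a cut, but their values need not agree anywhere.

**Lemma 7 (cutting).** *A function $g$ in the normal form of Lemma 6 yields a chain of size at most $k$ and cost $J(g)$. For the hinge loss, all its blocks have order $0$.*

*Proof.* Assign to a turn $p$ of sign $\tau$ the cut $(i,\tau)$ with $x_i\le p<x_{i+1}$. Restrict $g$ to each interval delimited by the turns, and extend the restriction affinely. The slope conditions in the definition of a turn give the required inequalities on the half-lines. Every input is charged once, at its value under $g$. The absolute slope change at a turn is $|g'(p-)|+|g'(p+)|$, so the regularization terms add up to $\lambda V(g)$. ∎

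**Lemma 8 (gluing).** *From a chain of size at most $k$, one can efficiently construct $g\in\mathcal F_k$ such that $J(g)$ is at most the cost of the chain. Every piece of $g$ lies on a line used by one of the blocks.*

*Proof.* After processing the blocks up to a cut $(i,\tau)$, we maintain a function $H$ such that $\tau H\ge1$ on $[x_{i+1},\infty)$ if $\tau\ne0$, and
$$\sum_{s\le i}\varphi_s(H(x_s))+\lambda\bigl(V(H)+|\tau H'(\infty)|\bigr)$$
is at most the cost so far. The first block has these properties.

Let $F$ be the next block, ending at $(j,\tau')$, and assume $\tau=1$ by symmetry. The new function equals $H$ to the left of a point $p\in[-\infty,\infty]$ and $F$ to its right. We choose $p$ as follows.

- If $H$ and $F$ agree somewhere in $[x_i,x_{i+1}]$, take such a point.
- If $H<F$ on that interval, take their first point of agreement to its right, or $\infty$ if there is none. Then $1\le H<F$ on $[x_{i+1},p)$.
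- If $H>F$ on that interval, take their last point of agreement to its left, or $-\infty$ if there is none. Then $1\le F<H$ on $(p,x_i]$.

Whenever the value charged at an input changes, it decreases and stays at least $1$, so no loss increases. On $[x_{j+1},\infty)$ the new function differs from $F$ only where both are at least $1$, so it inherits the inequality for $\tau'$.

At most one kink is added. For finite $p$, the quantity $|H'(p-)|$ is at most $|H'(\infty)|$ plus the absolute slope changes of $H$ on $[p,\infty)$, and those kinks of $H$ are discarded. The symmetric bound holds for $|F'(p+)|$. These terms pay for the new kink. For infinite $p$, the new function is $H$ or $F$ and the bound is immediate. ∎

**Proof of Theorem 1.** By Lemmas 6–8, it suffices to find a cheapest chain of size at most $k$.

To find a cheapest block with given cuts and order, write
$$F(x)=\alpha x+\beta+\sum_{l\le c}e_l\,\sigma(w_lx+b_l).$$
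For each $l$, enumerate the sign $e_l=\pm1$ and a gap $[x_u,x_{u+1}]\subseteq[x_i,x_{j+1}]$ with $1\le u<n$. Impose $w_lx_u+b_l\le0\le w_lx_{u+1}+b_l$. The values $F(x_s)$ and the two end slopes are now linear in at most six variables. Each half-line condition becomes one linear inequality on a value and one on an end slope. Replace $V(F)$ by $\sum_lw_l$, an upper bound that is exact when each kink has its own neuron.

Splitting the argument of each $\varphi_s$ into its increments over the polynomial pieces turns this into a rational convex quadratic program, which is bounded below. Such a program attains its minimum if it is feasible, and can be solved exactly in polynomial time (Kozlov et al., 1980). There are $O(n^4)$ programs.

A cheapest chain is then a shortest path in the acyclic graph whose nodes record a cut and the size used so far. This graph has $O(kn^2)$ edges, which proves part 1.

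For the hinge loss, only blocks $F(x)=\alpha x+\beta$ are needed. Consider the arrangement of the lines $F(x_s)=\pm1$ and $\alpha=0$ in the $(\alpha,\beta)$-plane. The cost is nonnegative and affine on each closed face, the feasible set is a union of such faces, and every face has a vertex. Hence an optimum occurs at a vertex, which is a line through two points of $\{x_1,\dots,x_n\}\times\{\pm1\}$.

There are $O(n^2)$ such lines. After computing prefix sums of their losses, each can be tested for each of the $O(n^2)$ pairs of cuts in constant time. This proves part 2. ∎

## B Background for the reductions

In **List Sum**, we are given $q$ lists of $N\ge2$ nonnegative integers $a_{h,i}$ and an integer $T$. We ask whether one entry can be chosen from each list so that the sum is $T$. This problem contains Subset Sum, so it is NP-hard. It is the list form of $q$-SUM, which is W[1]-hard in $q$ (Downey and Fellows, 1995; Abboud et al., 2014) and has no $h(q)|I|^{o(q)}$ algorithm under ETH (Pătraşcu and Williams, 2010).

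Let $a_{\max}$ be the largest entry, let $\delta_{h,i}=a_{h,i+1}-a_{h,i}$, and let $\delta_{\min}$ be the least of these differences. At the price of doubling $q$, we may assume
$$0=a_{h,1}<\dots<a_{h,N},\qquad a_{\max}\le2N\delta_{\min}.\tag{2}$$
Indeed, suppose the entries lie in $[0,U]$, where $U\ge1$ and $0\le T\le qU$. Put $Z=4qU$. Replace $a_{h,i}$ by $a_{h,i}+iZ$, add $q$ lists $(Z,2Z,\dots,NZ)$, and add $q(N+1)Z$ to the target. Every old solution extends to a new one, and every new solution gives an old one by reduction modulo $Z$. All differences now lie in $[3Z/4,5Z/4]$. Finally, shift each list to start at $0$ and adjust the target.

**Sites.** A *site* is an input carrying $\alpha$ positive and $\beta$ negative labels. It contributes $\alpha\ell(z)+\beta\ell(-z)$ when the output is $z$. We allow nonnegative rational multiplicities with a constant common denominator, which can be cleared by scaling the whole loss.

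**Notches.** A *notch* with center $c$ and half-width $d$ consists of three sites at $c-d,c,c+d$. Suppose $g$ has no kink in $(c-d,c+d)$ except possibly $p$, where its slope changes by $\Delta$. Then
$$-g(c-d)+2g(c)-g(c+d)=-\Delta\,\sigma(d-|p-c|).\tag{3}$$

**Lemma 9.** *Let $\xi_0<\xi_0'<\xi_1<\xi_1'<\dots<\xi_k<\xi_k'$. Suppose $g\in\mathcal F_k$, and no three consecutive ones of these inputs give collinear points on its graph. Then $g$ has exactly $k$ kinks, and the $j$-th lies in $(\xi'_{j-1},\xi_j)$.*

*Proof.* Each of the $k$ disjoint intervals $(\xi_{j-1},\xi_j)$ contains a kink. So does each of the $k$ disjoint intervals $(\xi'_{j-1},\xi'_j)$. ∎

**Precision.** From now on, $O(\cdot)$ hides factors of size $2^{\mathrm{poly}(|I|)}$ that do not depend on a small parameter $\varepsilon$. We take $\varepsilon=2^{-P(|I|)}$ for a sufficiently large polynomial $P$ that depends only on $\ell$.

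Each reduction separates the loss in positive and negative instances by at least $2^{-\mathrm{poly}(|I|)}$. A rational threshold near the middle of this gap can be computed in polynomial time, also when logarithms are involved.

We present the reductions for $\lambda=0$. For a fixed $\lambda>0$, multiply all inputs by a sufficiently large number of polynomial bit length. This leaves the attainable losses unchanged. It divides $V$, and hence the weight decay of the solution we exhibit, by that number, making it negligible compared with the gap.

## C Proofs for losses that are not hinge-like

There are two cases. Either $\ell$ is piecewise affine on $[-M,M]$ with a corner in its interior, or $\ell''>0$ on some subinterval of $(-M,M)$. The second case includes the logistic and exponential losses, with $M=\infty$. Throughout, we use that the one-sided slopes of $\ell$ are negative below $M$. We reduce from List Sum, with $k=q$ in the first case and $k=2q$ in the second. This proves Theorem 2, part 1.

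Write $e_j=(-1)^{j+1}$.

### C.1 Losses with a corner

The corner is not at $0$, by Assumption 1. Let $b>0$ be its absolute value. Choose a rational $A\in(b,M)$ such that $\ell$ is affine near $A$ and near $-A$.

Let $c=\pm b$. A positive combination of $\ell(z)$ and $\ell(-z)$ that cancels their left slopes at $c$ has a positive right slope there. So, up to an additive constant, there is a site whose loss is at least $\sigma(z-c)$ everywhere, with equality near $c$. The same holds for $\sigma(c-z)$. We say that such a site *penalizes* the corresponding quantity.

At the heights $\pm A$, labels of a single class give sites whose loss is locally affine with any prescribed slope in $\{\pm1,\pm2\}$.

**The dataset.** Consider the zigzag through the points $(2jA,(-1)^jA)$ for $0\le j\le k+1$. Its $j$-th piece, for $0\le j\le k$, has slope $e_j$ and crosses the height $b$ at a point $\pi_j$. Define
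$$[s_j^-,s_j^+]=\begin{cases}[1,1]&j=0,\\ [1,\ 1+\varepsilon(ka_{\max}+1)]&0<j<k,\\ [1+\varepsilon(T-\tfrac12),\ 1+\varepsilon(T+\tfrac12)]&j=k.\end{cases}$$
For each $j$, include $S$ copies of sites that penalize
$$|g(\pi_j)-b|,\qquad \sigma\bigl(g(\pi_j-2be_j/s_j^-)+b\bigr),\qquad \sigma\bigl(-b-g(\pi_j-2be_j/s_j^+)\bigr).$$
Let $\Pi(g)$ be the sum of these quantities over $j$. The line $b+e_js(x-\pi_j)$ makes all three vanish exactly when $s\in[s_j^-,s_j^+]$.

For $1\le j\le k$ and $1\le i\le N$, define $c_{j,i}=2jA+O(\varepsilon)$ by
$$\frac{c_{j,i}-\pi_{j-1}}{\pi_j-c_{j,i}}=1+\varepsilon a_{j,i}.$$
Place a notch of half-width $\varepsilon^2$ there, whose sites have slopes $e_j(-1,2,-1)$ at the height $(-1)^jA$. The notches are disjoint. Let $\Lambda(g)$ be the total loss minus the sum of the losses of the sites at their reference heights $\pm b$ and $\pm A$.

**Positive instances.** Given a solution $(i_j)$, let $s_0=1$ and $s_j=s_{j-1}(1+\varepsilon a_{j,i_j})$. Consecutive lines $b+e_js_j(x-\pi_j)$ meet at the points $c_{j,i_j}$, and $s_k=1+\varepsilon T+O(\varepsilon^2)$. The resulting function has $\Pi=0$. By (3),
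$$\Lambda=-\varepsilon^2\sum_{j=1}^k(s_{j-1}+s_j)\le-2k\varepsilon^2.$$

**The converse.** Suppose $g\in\mathcal F_k$ has $\Lambda(g)\le-(2k-1)\varepsilon^2$. Since $\ell\ge0$, each notch site contributes at least $-C$, for a constant $C$ depending only on $\ell$. Thus $\Pi\le3CkN/S$, and a polynomial $S$ makes $\Pi$ smaller than any prescribed constant.

By continuity, between the last two penalty sites of piece $j$ there is a point $\xi_j$ with $|g(\xi_j)+b|\le\Pi$. Lemma 9 applies to the pairs $\{\pi_j,\xi_j\}$. Hence $g$ has exactly $k$ kinks $p_1<\dots<p_k$, only $p_j$ can lie in a notch near $2jA$, and piece $j$ has slope $e_js_j$ with $s_j=1+O(\Pi+\varepsilon)$. Convexity and (3) give
$$\Lambda\ge S\,\Pi-\sum_{j=1}^k(s_{j-1}+s_j)\,\sigma\Bigl(\varepsilon^2-\min_i|p_j-c_{j,i}|\Bigr).$$
It follows that $\Pi=O(\varepsilon^2)$, and then that $s_j=1+O(\varepsilon)$. Each term of the sum is therefore at most $2\varepsilon^2+O(\varepsilon^3)$, so none of them vanishes. Thus $p_j=c_{j,i_j}+O(\varepsilon^2)$ for some $i_j$.

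Continuity at $p_j$ now gives $s_j/s_{j-1}=1+\varepsilon a_{j,i_j}+O(\varepsilon^2)$. The penalties on the first and last pieces give $s_0=1+O(\varepsilon^2)$ and $|s_k-1-\varepsilon T|\le\varepsilon/2+O(\varepsilon^2)$. So the integer $\sum_ja_{j,i_j}$ is within $\frac12+O(\varepsilon)$ of $T$, and equals $T$. ∎

### C.2 Curved losses

We first construct sites that behave like quadratics with a small tilt. Choose $z_*$ and $A>0$ such that, at each of the three heights $h\in\{z_*-A,z_*,z_*+A\}$:

- $\ell$ is smooth near $h$ and near $-h$;
- $\ell'(\pm h)<0$ and $\ell''(h)>0$;
- $\ell'(\pm h)$ and $\ell''(\pm h)$ are rational.

For a piecewise polynomial loss, take three suitable rational points in a strictly convex piece within $(-M,M)$. For the logistic and exponential losses, take $z_*=0$ and $A=\log2$. Write the network function as $z_*+Ag$. Then $g$ also ranges over $\mathcal F_k$, and the three heights become the *levels* $-1,0,1$.

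**Lemma 10.** *For every sufficiently large integer $S$, each level $c$, and each tilt $D\in\{0,\pm1,\pm2\}$, there is a site whose number of labels is linear in $S$ and whose loss is*
$$\eta Dz+\psi(z),\qquad z=g(x)-c,\quad\eta=1/(SA),$$
*up to an additive constant and a positive factor common to all sites. Here $\psi$ is convex, and $|\psi(z)-z^2|\le C|z|^3$ for $|z|\le1/C$, where $C$ depends only on $\ell$.*

*Proof.* At the height $h$, the first and second derivatives of $\ell(u)$ and of $\ell(-u)$ form two linearly independent rational vectors, with signs $(<0,\,>0)$ and $(>0,\,\ge0)$. Some combination $P_0$ of the two functions with positive rational coefficients therefore has derivatives $(0,2)$. Some rational combination $P_1$ has derivatives $(1,0)$. For large $S$, the combination $SP_0+DP_1$ has positive coefficients. Divide it by $SA^2$ and apply Taylor's theorem. ∎

The next lemma encodes List Sum in a family of least squares problems. Put $k=2q$ and $m=2000N^2(k+1)$. Given offsets $t_{j,i}$ for $1\le j\le k$ and $1\le i\le N$, let $\mathcal T_j$ be the multiset consisting of three copies of each $t_{j,i}$ and $m-3N$ further zeros.

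For a *choice* $\mathbf i=(i_1,\dots,i_k)$, write $t_j=t_{j,i_j}$ and $t_0=t_{k+1}=0$, and define
$$H_{\mathbf i}(z)=2mz_0^2+4mz_{k+1}^2+2m\sum_{j=0}^k(z_j-z_{j+1}-t_j-t_{j+1})^2+\sum_{j=1}^k\sum_{t\in\mathcal T_j}(z_j+|t-t_j|)^2.$$

**Lemma 11.** *One can compute in polynomial time rational offsets, distinct for each $j$, and rationals $c_j(i)$ such that*
$$\min_zH_{\mathbf i}(z)-\sum_{j=1}^kc_j(i_j)$$
*is zero for some $\mathbf i$ in a positive instance, and at least $4^{-k}$ for every $\mathbf i$ in a negative instance.*

*Proof.* Call a function of $\mathbf i$ *separable* if it is a sum of functions of the individual $i_j$. All separable terms below are explicit and rational, and we collect them in the $c_j$.

*Eliminating $z$.* Let $\mu_j$ be the mean of $|t-t_j|$ over $t\in\mathcal T_j$, and let $\mu_0=\mu_{k+1}=0$. Set
$$\zeta_j=z_j+\mu_j,\qquad r_j=(t_j+\mu_j)+(t_{j+1}-\mu_{j+1}).$$
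Up to separable variance terms,
$$H_{\mathbf i}/m=2\zeta_0^2+\sum_{j=1}^k\zeta_j^2+4\zeta_{k+1}^2+2\sum_{j=0}^k(\zeta_j-\zeta_{j+1}-r_j)^2.$$
By the ridge regression formula, the minimum over $\zeta$ is $r^\top\Gamma^{-1}r$. Here $\Gamma$ is tridiagonal, with diagonal $(2,\frac52,\dots,\frac52,\frac74)$ and off-diagonal entries $-1$. Direct multiplication shows that
$$(\Gamma^{-1})_{ij}=\tfrac23\bigl(2^{-|i-j|}+\tfrac15\,2^{i+j-2k}\bigr),\qquad0\le i,j\le k.$$
Define $\langle u,v\rangle=\sum_{i,j}2^{-|i-j|}u_iv_j$ and $\Phi(u)=\sum_j2^ju_j$. Then, up to separable terms,
$$\min_zH_{\mathbf i}=\tfrac{2m}3\bigl(\langle r,r\rangle+\tfrac15\,4^{-k}\Phi(r)^2\bigr).\tag{4}$$

*Choosing the offsets.* List $h$ is assigned the indices $2h-1$ and $2h$. For $i<N$, put
$$\nu=\frac{3(N-i)}m\le\frac12,\qquad s=\frac{\delta_{h,i}}{3\cdot2^{2h-1}\nu(4+\nu)}.$$
Starting from $t_{2h-1,1}=t_{2h,1}=0$, define
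$$t_{2h-1,i+1}=t_{2h-1,i}+(2-\nu)s,\qquad t_{2h,i+1}=t_{2h,i}-(2+2\nu)s.$$
Changing $i_j$ from $i$ to $i+1$ moves $t_j$ towards a fraction $\nu$ of $\mathcal T_j$ and away from the rest. So $\mu_j$ grows by $1-2\nu$ times the distance moved. On the coordinates $(2h-2,2h-1,2h)$, the resulting changes in $r$ for $j=2h-1$ and $j=2h$ are respectively
$$2(2-\nu)s\,(\nu,\,1-\nu,\,0)\qquad\text{and}\qquad-2(2+2\nu)s\,(0,\,1-\nu,\,\nu).\tag{5}$$
Their sum is $u=2\nu s\,(2-\nu,\,-3+3\nu,\,-2-2\nu)$, which satisfies
$$\sum_j2^{-j}u_j=0,\qquad\Phi(u)=-\delta_{h,i},\qquad\max_j|u_j|\le4^{-h}\delta_{h,i}.\tag{6}$$

*Decomposing $r$.* Write $r=r^0+R+Y$ as follows.

- The vector $r^0$ is the value of $r$ for the choice $(1,\dots,1)$.
- We have $R=\sum_hR^h$, where $R^h$ is the change caused by moving both indices of pair $h$ from $1$ to $i_{2h-1}$.
- The vector $Y$ is the change caused by then moving each second index from $i_{2h-1}$ to $i_{2h}$.

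For $h<h'$, the support of $R^h$ lies weakly to the left of that of $R^{h'}$. By (6),
$$\langle R^h,R^{h'}\rangle=\Phi(R^h)\sum_j2^{-j}R^{h'}_j=0.$$
So $\langle R,R\rangle$ is separable. Every affine function of $r$ is also separable. Hence, up to separable terms, (4) equals $\frac{2m}3E$, where
$$E=\langle Y,Y\rangle+2\langle R,Y\rangle+\tfrac15\,4^{-k}\bigl(\Phi(R+Y)+T\bigr)^2.$$

*Matched choices.* If $i_{2h-1}=i_{2h}$ for all $h$, then $Y=0$, and (6) gives
$$E=\tfrac15\,4^{-k}\Bigl(T-\sum_ha_{h,i_{2h}}\Bigr)^2.$$

*Unmatched choices.* Let $y_h=|Y_{2h-1}|$. By (5), we have $|Y_{2h}|\le y_h$. If pair $h$ is matched, then $y_h=0$. Otherwise (5), (2) and the value of $m$ give
$$y_h\ge\frac{m\,\delta_{\min}}{15N}\,2^{1-2h}\ge36(k+1)\,a_{\max}\,2^{1-2h}.$$
By (6), $|R_j|\le2a_{\max}2^{-j}$. Hence $\sum_i2^{-|i-j|}|R_i|\le2(k+1)a_{\max}2^{-j}$, and
$$2|\langle R,Y\rangle|\le\sum_h6(k+1)\,a_{\max}\,2^{1-2h}y_h\le\tfrac16\sum_hy_h^2.$$
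The Toeplitz matrix $(2^{-|i-j|})$ has symbol $3/(5-4\cos\theta)\ge1/3$, so $\langle Y,Y\rangle\ge\frac13\sum_hy_h^2$. Therefore $E\ge\frac16\sum_hy_h^2\ge4^{-k}$ whenever some pair is unmatched.

Since $2m/15\ge1$, the lemma follows. ∎

**The dataset.** Let $B=1+k\max_{j,i}|c_j(i)|$, and let $\tilde A$ be a rational within $\varepsilon$ of $A$. Place the following sites from Lemma 10, with tilt $0$ unless stated otherwise.

- Put $2m$ sites at $0$ with level $1$, and $4m$ sites at $2k+2$ with level $(-1)^{k+1}$.
- Put $8m$ sites with level $0$ at each of $1,3,\dots,2k+1$.
- For $1\le j\le k$, put $m-3N$ sites with level $(-1)^j$ at $2j$.
- For each $j$ and $i$, put a notch with level $(-1)^j$, tilts $e_j(-1,2,-1)$, center $2j+\varepsilon t_{j,i}$, and half-width $\frac12\varepsilon^2S\tilde A(B+c_j(i))$.

The notches are disjoint. Let $\Lambda(g)$ be the sum of $\eta Dz+\psi(z)$ over all sites, and call $z$ the *residual* of the site. We claim that positive instances admit
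$$\Lambda=-kB\varepsilon^2+O(\varepsilon^3),$$
whereas in negative instances every $g\in\mathcal F_k$ has
$$\Lambda\ge(-kB+4^{-k})\,\varepsilon^2-O(\varepsilon^3).\tag{7}$$

**Negative instances.** We may assume $\Lambda(g)\le0$. Fix a constant $\rho\le1/10$ such that $\psi(z)\ge z^2/2$ for $|z|\le\rho$. If $\eta\le\rho/8$, then by convexity every site contributes at least $-2\eta^2$, and a site with $|z|\ge\rho$ contributes at least $\rho^2/4$. The number of sites does not depend on $S$. A polynomial $S$ therefore forces all residuals to be smaller than $\rho$ in absolute value.

In particular, $g$ is not affine on $[2j-1,2j+1]$ for any $1\le j\le k$. So it has exactly one kink $p_j$ in each interval $(2j-1,2j+1)$, and no others.

Call $j$ *active* if $p_j$ lies strictly inside a notch, and let $i_j$ be the index of that notch. For active $j$, each piece incident to $p_j$ contains an outer site of the notch and one of the inputs $2j\pm1$. Its slope is thus $\mp e_j+O(\max|z|+\varepsilon)$, on the left and right respectively.

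By (3), the linear terms of $\Lambda$ sum to $O(\varepsilon^2)$. Since $\Lambda\le0$, all residuals are $O(\varepsilon)$. Applying (3) again gives
$$\Lambda\ge\sum_{\text{sites}}z^2-\varepsilon^2\sum_{j\text{ active}}\bigl(B+c_j(i_j)\bigr)-O(\varepsilon^3).\tag{8}$$
If some $j$ is inactive, the second sum is at most $kB-1$, and (7) follows.

Otherwise $p_j=2j+\varepsilon t_j+O(\varepsilon^2)$ for all $j$. Put $p_0=0$ and $p_{k+1}=2k+2$, and define $z_j=O(1)$ by $e_jg(p_j)=-1+\varepsilon z_j$. Up to sign and an error $O(\varepsilon^2)$, the residuals are:

- $\varepsilon z_0$ and $\varepsilon z_{k+1}$ at the two ends;
- $\varepsilon(z_j+|t-t_j|)$ at the site near $2j$ that corresponds to $t\in\mathcal T_j$;
- $\frac\varepsilon2(z_j-z_{j+1}-t_j-t_{j+1})$ at $2j+1$, by linear interpolation between $p_j$ and $p_{j+1}$.

Their squares sum to $\varepsilon^2H_{\mathbf i}(z)+O(\varepsilon^3)$. Now (7) follows from (8) and Lemma 11.

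**Positive instances.** Take the choice $\mathbf i$ given by Lemma 11 and the minimizer $z=O(1)$ of $H_{\mathbf i}$. Let $g$ interpolate the points $(2j+\varepsilon t_j,\ e_j(-1+\varepsilon z_j))$ for $0\le j\le k+1$, extended affinely at both ends. Every kink is at the center of a notch. The same expansions then make (8) an equality up to $O(\varepsilon^3)$, so $\Lambda=-kB\varepsilon^2+O(\varepsilon^3)$. ∎

## D Proofs without the skip connection

**Lemma 12.** *Suppose $g$ has exactly $k$ kinks and its pieces lie on the lines $L_0,\dots,L_k$. Then $g$ is a network of width $k$ without a skip connection if and only if*
$$L_{j_1}-L_{j_2}+\dots+L_{j_r}=0$$
*for some odd $r$ and some $j_1<\dots<j_r$.*

*Proof.* Each kink $p_j$ must come from its own neuron. That neuron computes either $(L_j-L_{j-1})\mathbf 1_{x>p_j}$ or $(L_{j-1}-L_j)\mathbf 1_{x<p_j}$. Let $\chi_j=0$ in the first case and $\chi_j=1$ in the second, and put $\chi_0=1$ and $\chi_{k+1}=0$.

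The difference between $g$ and the sum of the neurons is affine. Evaluating it to the left of all kinks shows that it equals $\sum_{j=0}^k(\chi_j-\chi_{j+1})L_j$. As $\chi$ varies, these are exactly the stated alternating sums. ∎

**Proof of Theorem 2, part 2.** First choose integers $\alpha>\beta>0$ such that $\alpha\ell(z)+\beta\ell(-z)$ has a unique minimizer $z_*$. This function is coercive and has a negative derivative at $0$, so its minimizers exist and are positive. Uniqueness is automatic for the logistic and exponential losses, and it fails for only finitely many ratios $\alpha/\beta$ for a piecewise polynomial loss.

In all cases, the excess over the minimum is at least $c\min\{1,(z-z_*)^2\}$ for a constant $c>0$. Exchanging $\alpha$ and $\beta$ gives a site with minimizer $-z_*$.

*The lines.* Let $a_1,\dots,a_N$ and $T$ be positive integers forming a Subset Sum instance. Put $Z=10(T+\sum_ha_h)$ and $B=Z^{N+1}$. For each $h$, take the pair of lines
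$$Z^h(x-h)+a_hx,\qquad Z^h(x-h).$$
Follow these pairs by the triple
$$B(x-N-1),\qquad2B(x-N-2)+Tx,\qquad B(x-N-3).$$
These $2N+3$ lines have positive slopes and strictly increasing zeros. Between the $l$-th and the next one, insert a *filler* line with slope $-Z^{N+1+l}$, whose zero is halfway between theirs. Call the resulting lines $L_0,\dots,L_k$, where $k=4N+4$.

*The dataset.* Let $\theta$ be one third of the least distance between their zeros. The intervals $\{|L_j|\le\theta\}$ are disjoint. At each endpoint $x$ of the $j$-th interval, place the site with minimizer $z_*L_j(x)/\theta=\pm z_*$. Let $\gamma_0$ be the sum of the minimal losses of the sites.

Consecutive lines meet between their intervals. They therefore form a zigzag $g\in\mathcal F_k$, and $(z_*/\theta)g$ has loss $\gamma_0$.

*Positive instances.* Take the pairs belonging to a solution, followed by the triple. Their alternating sum is $(\sum_{h\text{ chosen}}a_h-T)\,x=0$. By Lemma 12, a network of width $k$ without a skip connection attains $\gamma_0$.

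*The converse.* Suppose such a network $f$ has loss at most $\gamma_0+c\varepsilon^2$. Then it is within $\varepsilon$ of the minimizer at every site. By Lemma 9 it has exactly $k$ kinks, and the slopes of $(\theta/z_*)f$ are within $O(\varepsilon)$ of those of $L_0,\dots,L_k$. By Lemma 12, some alternating sum of odd length of the latter slopes is $O(\varepsilon)$. That sum is an integer, so it is zero.

Write the sum as $c_0+\sum_{e\ge1}c_eZ^e$, where $c_0$ collects the terms $\pm a_h$ and $\pm T$. Each positive exponent belongs to one pair, to the triple, or to one filler. All coefficients are integers smaller than $Z$ in absolute value, so they all vanish.

Hence no filler is used, and each pair is used entirely or not at all. The length is odd, so one or three lines of the triple are used, and a single line would leave a nonzero coefficient. The signs are therefore $(+,-)$ on each chosen pair and $(+,-,+)$ on the triple. The equation $c_0=0$ now says that the chosen $a_h$ sum to $T$. ∎
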